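# A Smoothness Threshold for Continuous-Action Reinforcement Learning under Policy Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning with horizon $H$ and actions in $\mathbb R^m$ when the learner has only a policy class that contains an optimal policy. The optimal action-value function $Q^*$ is strongly concave and $\beta$-smooth in the action. We assume no value-function class, no closure under policy improvement, and no suboptimality gap. For linear policy classes and $m\le H$, we determine when polynomial sample complexity is possible. If $\beta>2$ and the learner can reset to visited states, polynomially many samples suffice, with optimal exponents in the accuracy and in the smoothness constant. If $\beta=2$, the sample complexity is $\exp(\widetilde\Theta(\sqrt{mH}))$, even with a generative model. Without resets, it is $\exp(\widetilde\Theta(\sqrt{mH}))$ for every $\beta\ge2$. Both lower bounds hold with a single feature and known dynamics. The polynomial guarantee extends to arbitrary finite policy classes in low-rank or pushforward-coverable environments.

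## 1 Introduction

Policy search is a standard approach to continuous control. Its appeal is that a good controller can be far simpler than the dynamics or the value function. Its theory, however, usually requires *policy completeness*: the class must contain the greedy improvement of each of its members (Kakade and Langford 2002, Bagnell et al. 2003, Agarwal et al. 2021). The natural weaker assumption is *policy realizability*, which asks only that the class contain an optimal policy.

Krishnamurthy et al. (2025) asked whether realizability can replace completeness when exploratory resets are available. For general Markov decision processes (MDPs) it cannot (Li 2026). Control problems often have more structure, because $Q^*$ is concave in the action. Under conditions of this kind, Bhandari and Russo (2024) showed that realizability rules out suboptimal stationary points of the finite-horizon policy objective. That result gives no rate, and the rates of Chen et al. (2024) need a further inequality linking the policy gradients at different stages. This leaves the following question.

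> *If the policy class contains an optimal policy and $Q^*$ is strongly concave in the action, can a near-optimal policy be learned from polynomially many samples?*

The obstacle is error amplification. The learner can evaluate $Q^*$ only by rolling out its own imperfect policy. If that policy is within $e$ of the optimal action at later stages, the rollouts have bias of order $e^2$. This bias can be an irregular function of the current action. Finite differences of radius $\tau$ then estimate the action gradient with error of order $e^2/\tau+\tau^{\beta-1}$. With the best radius, errors propagate backward as

$$
e_h\ \approx\ C\,e_{h+1}^{\,2(\beta-1)/\beta}. \tag{1}
$$

At $\beta=2$ this recursion is linear and loses a factor $C^H$. For $\beta>2$ it contracts below a threshold that is only polynomially small. We show that this distinction governs the sample complexity of the problem, and that a learner needs resets to benefit from it.

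### 1.1 Our contributions

Table 1 gives the answer for linear policy classes with $d$ features.

| Smoothness of $Q^*$ | Online episodes | Local simulator | Generative model |
|---|---|---|---|
| $\beta=2$ | $\exp(\widetilde\Theta(\sqrt{mH}))$ | $\exp(\widetilde\Theta(\sqrt{mH}))$ | $\exp(\widetilde\Theta(\sqrt{mH}))$ |
| fixed $\beta>2$ | $\exp(\widetilde\Theta(\sqrt{mH}))$ | **polynomial** | **polynomial** |

*Table 1. Worst-case sample complexity for $m\le H$, when $d$, $1/\varepsilon$ and the regularity constants are polynomial in $H$ (Corollary 1, Theorems 2 and 3).*

**Polynomial sample complexity above the threshold.** We give an algorithm, RECAL (*recursive certification and labeling*), that stores only constraints on the optimal policy. For linear classes and $\beta>2$, it finds an $\varepsilon$-optimal policy with

$$
\mathrm{poly}(d,m,H)\cdot\widetilde O\Big(M^{\frac2{\beta-1}}\varepsilon^{-\frac{\beta}{\beta-1}}+M^{\frac4{\beta-2}}\Big)
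$$

queries to a local simulator. Here $M$ is the smoothness constant, and polynomial dependence on the curvature constants is suppressed. Neither the exponent $\beta/(\beta-1)$ nor the exponent $4/(\beta-2)$ can be improved.

**Matching bounds in all remaining cases.** We prove lower bounds of $\exp(\Omega(\sqrt{mH}))$ for $\beta=2$ with a generative model, and for online learning with infinitely smooth $Q^*$. One online algorithm matches both up to logarithmic factors in the exponent. For comparison, importance sampling over discretized actions costs $\exp(\widetilde O(mH))$.

**Beyond linear policies.** RECAL remains polynomial for any finite policy class when the dynamics have low rank or bounded pushforward coverability. For linear classes with exploratory starting distributions, we give a polynomial-time method. The threshold at $\beta=2$ persists in that setting.

### 1.2 Related works

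Earlier work falls on two sides of our setting. On one side are positive results that use completeness or a specific model, such as linear-quadratic control (Fazel et al. 2018). On the other are hardness results for policy learning without curvature (Du et al. 2020, Jia et al. 2023, Krishnamurthy et al. 2025, Li 2026).

The closest positive result is that of Mou et al. (2020). They obtain polynomial bounds from policy realizability, a simulator, bounded eluder dimension, and a positive gap in $Q^*$. The gap lets them identify optimal actions exactly, so the recursion (1) does not arise. With continuous actions the gap is zero, and discretization does not restore it because neighboring grid points can tie. RECAL shares their recursive structure, which also appears in Du et al. (2019) and Mhammedi et al. (2024). Duan and Wainwright (2024) and Wang et al. (2026) use curvature to obtain fast rates for methods that estimate value functions.

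Our proofs use several known techniques. Higher-order finite differences go back to Fabian (1967), and the one-step rate to Polyak and Tsybakov (1990); see also Akhavan et al. (2020). In a one-step pricing problem, Fan et al. (2026) learn the maximizer map directly by bandit convex optimization, with an auxiliary estimation error entering only through its square. We use the same quadratic insensitivity between stages.

Our lower bounds borrow geometric signal decay from Weisz et al. (2021), multi-step rounds from Weisz et al. (2022), and leaking transitions from Wang et al. (2021). The new difficulty is to hide the optimal policy while keeping $Q^*$ strongly concave at every state. The online algorithm applies the importance sampling of Kearns et al. (1999) to blocks of stages. A rate exponential in $\sqrt H$ also appears in Li (2026), under a covering reset distribution.

*Organization.* Section 2 states the model. Section 3 analyzes RECAL for a general policy class. Section 4 establishes Table 1, and Section 5 gives the extensions. Longer proofs are in the appendices.

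*Notation.* $\mathbb B(r)$ is the centered Euclidean ball of radius $r$, and $\mathsf P$ is the projection onto $\mathbb B(1)$. Derivatives are measured in operator norm. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors. Constants and degrees of polynomials may depend on $\beta$.

## 2 Problem formulation and assumptions

### 2.1 Episodic control and access models

The MDP has an arbitrary state space, action set $\mathcal A=\mathbb B(2)\subset\mathbb R^m$, transition kernels $P_h$, and random rewards $r_h\in[-1,1]$ for $h\in[H]$. We assume the usual measurability conditions, so the optimal values satisfy

$$
Q_h^*(s,a)=\mathbb E[r_h+V^*_{h+1}(s_{h+1})\mid s,a],\qquad V_h^*(s)=\max_aQ_h^*(s,a),\qquad V^*_{H+1}=0 .
$$

Write $A_h=V_h^*-Q_h^*\ge0$. Let $J(\pi)$ be the expected return of $\pi$ from the initial distribution, and let $J^*$ be its maximum. A policy is $\varepsilon$-optimal if $J^*-J(\pi)\le\varepsilon$.

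A *query* $(h,s,a)$ returns a fresh reward and next state. A *generative model* accepts any query. A *local simulator* accepts initial states and states already observed at stage $h$. An *online* learner must act at its current state or begin a new episode.

### 2.2 Realizability, curvature and smoothness

**Assumption A (Policy realizability).** The learner knows classes $\Pi_h$ of maps from states to $\mathbb B(1)$. For each $h$, some $\pi_h^*\in\Pi_h$ maximizes $Q_h^*(s,\cdot)$ at every state $s$.

**Assumption B (Curvature).** Each $Q_h^*(s,\cdot)$ is twice continuously differentiable, with $\mu I\preceq-\nabla_a^2Q_h^*\preceq LI$. We write $\kappa=L/\mu$.

**Assumption C ($\beta$-smoothness).** Let $\beta\ge2$ and $q=\lceil\beta\rceil-1$. For every $(h,s,a)$, some polynomial $T$ of degree at most $q$ satisfies $|Q_h^*(s,a')-T(a')|\le M\|a'-a\|^\beta$ for all $a'\in\mathcal A$.

The constants are known, and without loss of generality $\mu\le\min\{1,M\}$. Assumption B implies Assumption C with $\beta=2$ and $M=L$.

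These assumptions do not restrict the dynamics. Given any kernels, any $\pi^*$, and any functions $V_h$, put $Q_h=V_h-\frac\mu2\|a-\pi_h^*\|^2$ and take mean rewards $Q_h-P_hV_{h+1}$. All three assumptions hold as long as these rewards are in range. The action values of other policies need be neither concave nor smooth.

We use two consequences of the assumptions.

**Rollouts have second-order bias.** Since $\pi_h^*(s)$ is interior to $\mathcal A$,

$$
\tfrac\mu2\|a-\pi_h^*(s)\|^2\le A_h(s,a)\le\tfrac L2\|a-\pi_h^*(s)\|^2. \tag{2}
$$

**Lemma 1.** *Start from $(s_h,a_h)$ and follow any policy. Let $Y=\sum_{j\ge h}r_j$ and $Z=\sum_{j>h}A_j(s_j,a_j)$. Then $Y+Z-Q_h^*(s_h,a_h)$ is a sum of at most $H$ martingale differences, each with conditional range at most $2H$. Moreover, $J^*-J(\pi)=\mathbb E_\pi\sum_{j\ge1}A_j(s_j,a_j)$.*

*Proof.* The sum $\sum_{j\ge h}[r_j+V_{j+1}^*(s_{j+1})-Q_j^*(s_j,a_j)]$ equals the stated quantity. Its terms are conditionally centered, and $|r_j+V^*_{j+1}|\le H$. Taking expectations with $h=1$ gives the last claim. ∎

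**Approximate values determine the maximizer.** Fix weights $\omega_0,\dots,\omega_q$ such that $\sum_j\omega_jT(j/q)=T'(0)$ for all univariate polynomials $T$ of degree at most $q$. They exist by Lagrange interpolation, and $W:=\sum_j|\omega_j|\ge1$. For $\eta\in(0,1]$, set

$$
\tau=\Big(\frac{\mu\eta}{4W\sqrt m\,M}\Big)^{\frac1{\beta-1}}\le1,\qquad \xi(\eta)=M\tau^\beta=\frac{\mu\eta\tau}{4W\sqrt m}\le\frac\eta4. \tag{3}
$$

**Lemma 2.** *Let $f:\mathbb B(2)\to\mathbb R$ satisfy the conditions in Assumptions B and C, with maximizer $a^*\in\mathbb B(1)$. A deterministic procedure, $\mathsf{Maximize}$, requests $n_{\rm ev}=m(q+1)\lceil\kappa\log(2/\eta)\rceil$ values of $f$. If every answer has error at most $\xi(\eta)$, it returns $\hat a\in\mathbb B(1)$ with $\|\hat a-a^*\|\le\eta$.*

*Proof.* Let $\hat f$ denote the answers. At $a\in\mathbb B(1)$, form $\hat g_i=\tau^{-1}\sum_j\omega_j\hat f(a+j\tau e_i/q)$ for $i\in[m]$. The polynomial in Assumption C has gradient $\nabla f(a)$ at $a$. Hence
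$$|\hat g_i-\partial_if(a)|\le W(M\tau^\beta+\xi)/\tau=\mu\eta/(2\sqrt m).$$

Iterate $a\leftarrow\mathsf P(a+\hat g/L)$ from $a=0$. The map $a\mapsto a+\nabla f(a)/L$ fixes $a^*$ and is $(1-1/\kappa)$-Lipschitz. So each step takes an error $e$ to at most $(1-1/\kappa)e+\eta/(2\kappa)$. After $\lceil\kappa\log(2/\eta)\rceil$ steps the error is at most $\eta$. ∎

## 3 RECAL under a local simulator

### 3.1 Certification and labeling

RECAL keeps a version space $\mathcal V_h\subset\Pi_h$ at each stage. Its *width* at a state $s$ is $\sup_{\pi,\pi'\in\mathcal V_h}\|\pi(s)-\pi'(s)\|$. A batch of rollouts is trusted only if every surviving policy nearly agrees with the actions taken. Otherwise RECAL returns to the disputed states and estimates their optimal actions.

**Algorithm 1 (RECAL).** The parameters are $\Delta\in(0,1]$, $\eta\le\Delta/8$, and a batch size $n$. Initialize $\mathcal V_h=\Pi_h$. Call $\mathsf{Evaluate}$ with $h=0$, for which rollouts are full episodes, and output the policy used in its accepted batch. Halt if a version space becomes empty.

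$\mathsf{Evaluate}(h,s,a)$:

1. Choose any $\hat\pi_j\in\mathcal V_j$ for $j>h$. Draw $n$ rollouts from $(h,s,a)$ under $\hat\pi$, with states $s_j^i$.
2. If $\frac1n\sum_i\|\pi(s_j^i)-\hat\pi_j(s_j^i)\|^2\le\Delta^2$ for all $j>h$ and all $\pi\in\mathcal V_j$, accept the batch and return its mean return.
3. Otherwise choose a violating stage $j$ and *repair* it. For $i=1,\dots,n$, call $\mathsf{Label}(j,s_j^i)$ if the current width at $s_j^i$ exceeds $\Delta/4$. Then go to step 1.

$\mathsf{Label}(h,s)$:

1. Obtain $\hat a$ by running $\mathsf{Maximize}$ with the oracle $a\mapsto\mathsf{Evaluate}(h,s,a)$.
2. Set $\mathcal V_h\leftarrow\{\pi\in\mathcal V_h:\|\pi(s)-\hat a\|\le\eta\}$.

Nested calls go to strictly later stages, so labels and repairs at a given stage occur one after another. After a repair, the width is at most $\Delta/4$ at all $n$ repaired states.

### 3.2 Closing the error recursion

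The same tolerance can serve at every stage if the rollout bias is below the value accuracy that Lemma 2 needs:

$$
HL\Delta^2\le\xi(\eta). \tag{4}
$$

Generalizing from labeled states will require $\eta=\Delta/\Lambda$ for some factor $\Lambda\ge1$. The next lemma is the only place where $\beta>2$ is used.

**Lemma 3.** *Let $\beta>2$, $\Lambda\ge1$, $\varepsilon\in(0,1]$, and $G=16W^2\Lambda^2mHL/\mu^2$. There is $\Delta\in(0,1]$ such that, with $\eta=\Delta/\Lambda$, condition (4) holds, $HL\Delta^2\le\varepsilon$, and*

$$
\xi(\eta)^{-2}\le\Xi(\Lambda):=M^{\frac2{\beta-1}}(G/\varepsilon)^{\frac\beta{\beta-1}}+(M^2G^\beta)^{\frac2{\beta-2}}.
$$

*Proof.* Write $z=HL\Delta^2$. By (3), $\xi=M^{-1/(\beta-1)}(z/G)^{\beta/(2\beta-2)}$. Thus (4) is equivalent to $z\le z_0:=(M^2G^\beta)^{-1/(\beta-2)}$, and $\xi=z_0$ when $z=z_0$. Take $z=\min\{\varepsilon,z_0\}$. Since $G\ge1/\mu$ and $M\ge\mu$, we have $z_0\le\mu$, so $\Delta\le1$. ∎

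### 3.3 Sample complexity guarantee

We measure exploration by a two-scale variant of the eluder dimension of Russo and Van Roy (2013).

**Definition 1.** Let $\dim(\alpha,\alpha')$ be the largest $N$ for which some stage $h$ has states $s_1,\dots,s_N$ and pairs $\pi_k,\pi_k'\in\Pi_h$ with

$$
\|\pi_k(s_k)-\pi'_k(s_k)\|>\alpha',\qquad \|\pi_k(s_i)-\pi_k'(s_i)\|\le\alpha\quad\text{for all }i<k .
$$

**Theorem 1 (RECAL guarantee).** *Suppose that Assumptions A–C and condition (4) hold. Let $N\ge\dim(2\eta,\Delta/4)$, and set*

$$
B=1+HN(n_{\rm ev}+1),\qquad n=\lceil8H^3\xi(\eta)^{-2}\log(3B/\delta)\rceil .
$$

*RECAL makes at most $BnH$ queries to a local simulator. With probability at least $1-\delta$, its output is $HL\Delta^2$-optimal.*

*Proof.* We first count batches. When the $k$th label at a stage begins, two members of the version space differ by more than $\Delta/4$ at its state. They differ by at most $2\eta$ at all states labeled earlier. So at most $N$ labels begin at each stage, and there are at most $1+HNn_{\rm ev}$ calls to $\mathsf{Evaluate}$.

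Each call has at most one batch that is not rejected. A rejected batch contains a state of width greater than $\Delta$ at the repaired stage, so it starts a new label. The total number of batches is therefore at most $B$.

Given the past, a batch consists of $n$ independent rollouts of a fixed policy. Let $\bar Y$ and $\bar Z$ be the batch averages of the quantities in Lemma 1. Call the batch *good* if

$$
|\bar Y+\bar Z-Q_h^*(s,a)|\le\xi/2\quad(\text{when }h\ge1),\qquad \mathbb EZ\le\max\{2\bar Z,\,HL\Delta^2\}.
$$

By the Azuma–Hoeffding inequality, the first condition fails with probability at most $2\exp(-n\xi^2/(8H^3))$. By (2), $Z\in[0,2HL]$. A multiplicative Chernoff bound shows that the second fails with probability at most $\exp(-n\Delta^2/16)$. Since $\xi\le\Delta/32$, all batches are good with probability at least $1-\delta$.

On this event, we show by induction over time that $\pi_j^*\in\mathcal V_j$ for all $j$. While this holds, the acceptance test applies to $\pi^*$. So (2) and (4) give
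$$\bar Z\le HL\Delta^2/2\le\xi/2$$
for every accepted batch. Each value returned to $\mathsf{Maximize}$ is therefore within $\xi$ of $Q^*$. By Lemma 2, the next completed label is within $\eta$ of the optimal action, and the update retains $\pi^*$.

Finally, apply Lemma 1 to the accepted batch at $h=0$. This gives $J^*-J(\hat\pi)=\mathbb EZ\le HL\Delta^2$. ∎

## 4 Linear policies: upper bounds and matching lower bounds

### 4.1 Polynomial sample complexity with resets

**Assumption D (Linear policies).** There are known features $\phi_h(s)\in\mathbb R^d$ with $\|\phi_h(s)\|\le1$, and
$$\Pi_h=\{s\mapsto\Theta\phi_h(s):\Theta\in\mathbb R^{m\times d},\ \|\Theta\|_F\le1\}.$$
We write $\pi_h^*=\Theta_h^*\phi_h$.

The following lemma uses the barycentric-spanner argument of Awerbuch and Kleinberg (2008).

**Lemma 4.** *Let $X\in[-1,1]^{N\times N}$ have rank at most $d$. If $|X_{kk}|\ge p>0$ and $|X_{ik}|\le p/(2d)$ for all $i<k$, then $N\le d\log_2(2d^{3/2}/p)$.*

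*Proof.* Choose rows that form a basis of the row space with maximal volume. By Cramer's rule, each row is a combination of these with coefficients in $[-1,1]$. Thus $X_{ik}=\langle x_i,y_k\rangle$ with $x_i,y_k\in[-1,1]^d$.

Let $\lambda=p/(2d)$. Let $v_k$ be the largest absolute determinant of $d$ vectors from $\{\lambda e_1,\dots,\lambda e_d,x_1,\dots,x_k\}$. Suppose $z_1,\dots,z_d$ attain $v_{k-1}$, and write $x_k=\sum_jc_jz_j$. Since $|\langle z_j,y_k\rangle|\le\lambda$, we get $p\le\lambda\sum_j|c_j|$, so some $|c_j|\ge2$. Replacing $z_j$ by $x_k$ gives $v_k\ge2v_{k-1}$. The claim follows from $v_0=\lambda^d$ and Hadamard's bound $v_N\le d^{d/2}$. ∎

**Corollary 1.** *Under Assumptions A–D with $\beta>2$, RECAL returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ after $\widetilde O\big(dm\kappa H^5\,\Xi(16d)\big)$ queries to a local simulator.*

*Proof.* Apply Lemma 3 with $\Lambda=16d$. Given a sequence as in Definition 1, let $u_k$ be the unit vector along $\pi_k(s_k)-\pi_k'(s_k)$. The matrix $X_{ik}=\frac12\langle u_k,\pi_k(s_i)-\pi_k'(s_i)\rangle$ satisfies the conditions of Lemma 4 with $p=\Delta/8$. Hence $\dim(2\eta,\Delta/4)\le d\log_2(16d^{3/2}/\Delta)$, and Theorem 1 applies. ∎

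### 4.2 An online algorithm

When the error recursion does not contract, we can reduce the number of times it is applied. We divide the horizon into blocks of $\ell$ stages and optimize each block jointly. Errors then grow once per block, at a total cost of $\exp(\widetilde O(H/\ell))$.

Later blocks need exponentially small errors, so a fixed action grid would be too large. We instead scale the grid at each state to the current uncertainty about its optimal action. Searching a block then costs $\exp(\widetilde O(m\ell))$. Balancing the two costs gives the next result, proved in Appendix A.

**Theorem 2 (Online upper bound).** *Suppose that Assumptions A and D and inequality (2) hold, and that $m\le H$. Let $t_1=\min\{1,\varepsilon/(HL)\}$. An online algorithm returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ after at most*

$$
\big(2dH\kappa\log(e/t_1)\big)^{O(\sqrt{mH})}\,(\mu t_1)^{-2}\log(2/\delta)
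$$

*queries.*

### 4.3 Matching lower bounds

The hard instances consist of $K$ rounds. In each round the learner spends $\ell$ stages guessing a hidden vector $\theta\in\mathbb R^{m\ell}$. Strong concavity forces the optimal value of a guess to reflect its correlation with $\theta$. We defer that part of the payoff to the next round, where it is paid only if the next guess is close to $\theta$. The optimal policy always collects it, while a learner that has not found $\theta$ never observes it.

The last round cannot defer its payoff. We hide it either by shrinking the scale in every round or by ending episodes at random. Shrinking preserves second derivatives but inflates higher ones. Random termination preserves all derivatives but can be undone by resets.

**Theorem 3 (Lower bounds).** *There are an absolute constant $c>0$ and constants $C_\beta$ with the following property. Let $m,\ell,K$ be positive integers with $K\ell\le H$, and let $\mu=1/(16\ell)$ and $L=2\mu$. There are two finite families of MDPs that satisfy Assumptions A, B and D with $d=1$. Within each family, the features and transitions are common to all members.*

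*Call an algorithm successful on a family if, on every member, it makes at most $n$ queries and returns a $1/50$-optimal policy with probability at least $2/3$.*

*(a) The first family has deterministic transitions and satisfies Assumption C for every $\beta\ge2$ with $M=C_\beta\mu2^{K(\beta-2)}$. Success with a generative model requires $n+1\ge c\min\{e^{cm\ell},16^K\}$.*

*(b) The second family satisfies Assumption C for every $\beta\ge2$ with $M=C_\beta\mu$. Online success requires $n+1\ge c\min\{e^{cm\ell},4^K\}$.*

The proof is in Appendix B. The returned policy may be randomized and need not belong to $\Pi$.

For $m\le H$, take $\ell=\lfloor\sqrt{H/m}\rfloor$ and $K=\lfloor H/\ell\rfloor$. Both bounds become $\exp(\Omega(\sqrt{mH}))$, with $1/\mu\le16\sqrt H$. Together with Corollary 1 and Theorem 2, this proves Table 1.

**Proposition 1.** *For $\beta>2$, the exponents $4/(\beta-2)$ of $M$ and $\beta/(\beta-1)$ of $1/\varepsilon$ in Corollary 1 cannot be lowered.*

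*Proof.* In Theorem 3(a), take $\ell=1$, $H=K$ and $m=\lceil3K/c\rceil$. The bound is $\Omega(M^{4/(\beta-2)})$, while all other parameters are $O(\log M)$.

For the second exponent we use the classical two-point argument. Let $H=m=d=1$, and take $\pm1$ rewards with means $(-a^2\pm w^\beta\sin(a/w))/16$, where $w^{2\beta-2}=600\varepsilon\le1$. Both instances have $\mu=1/16$, $L=3/16$ and $M=1$. Their maximizers have opposite signs and magnitudes in $[w^{\beta-1}/3,1]$.

By (2), every action loses at least $w^{2\beta-2}/288>2\varepsilon$ in one of the instances. So no policy is $\varepsilon$-optimal for both. Each query contributes Kullback–Leibler divergence at most $w^{2\beta}$. Pinsker's inequality then forces $n=\Omega(w^{-2\beta})=\Omega(\varepsilon^{-\beta/(\beta-1)})$. ∎

## 5 Broader applications

### 5.1 General policy classes in structured environments

Nonlinear classes can have a large dimension in the sense of Definition 1. Structure in the dynamics can replace that quantity.

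**Assumption E (Low rank or pushforward coverability).** For each $h$, at least one of the following holds.

1. The measures $P_h(\cdot\mid s,a)$ span a space of dimension at most $d$.
2. Some probability measure $\lambda_h$ satisfies $P_h(\cdot\mid s,a)\le d\,\lambda_h$ for all $(s,a)$.

The learner knows only $d$.

**Theorem 4.** *Under Assumptions A–C and E, with $\beta>2$ and finite classes $\Pi_h$, RECAL returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ after*
$$\mathrm{poly}\big(d,m,H,1/\mu,L,M,1/\varepsilon,\max_h\log|\Pi_h|,\log(1/\delta)\big)$$
*queries to a local simulator.*

The proof is in Appendix C.

### 5.2 Exploratory starting distributions

Analyses of policy search often assume that trajectories can be started from an exploratory distribution, for example through a known roll-in policy. In that case no state needs to be revisited.

**Theorem 5.** *Suppose that Assumptions A–D hold with $\beta>2$. Suppose also that the learner can start trajectories at each stage $h$ from a distribution $\nu_h$ with $\mathbb E_{\nu_h}\phi_h\phi_h^\top\succeq\lambda I$. Then an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$, with queries and running time polynomial in $d,m,H,1/\lambda,1/\mu,L,M,1/\varepsilon$ and $\log(1/\delta)$.*

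*Proof.* Define $F_h(\Theta)=\mathbb E_{\nu_h}Q_h^*(s,\Theta\phi_h(s))$ for $\|\Theta\|_F\le2$. This function has maximizer $\Theta_h^*$. It satisfies the conditions of Lemma 2 in dimension $md$, with constants $(\lambda\mu,L,M)$. Choose $\eta=\Delta$ from Lemma 3, using this dimension, these constants and $\Lambda=1$.

Proceed backward from $h=H$. Suppose $\|\hat\Theta_j-\Theta_j^*\|_F\le\eta$ for all $j>h$. By Lemma 1 and (2), rollouts under these parameters estimate $F_h(\Theta)$ with bias at most $HL\eta^2/2\le\xi/2$. Averaging $O(H^2\xi^{-2}\log(Hn_{\rm ev}/\delta))$ rollouts gives error at most $\xi$, except with probability $\delta/(Hn_{\rm ev})$.

Lemma 2 then yields $\|\hat\Theta_h-\Theta_h^*\|_F\le\eta$. A union bound over the $Hn_{\rm ev}$ evaluations completes the induction. The final policy loses at most $HL\eta^2/2\le\varepsilon$. ∎

In the family of Theorem 3(a), every roll-in policy has $\lambda=1$. So the condition $\beta>2$ cannot be removed here either.

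## 6 Discussions

Realizability and strong concavity do not by themselves make policy learning tractable. With resets, any fixed amount of smoothness beyond the second order does so for linear classes. Without resets or exploratory starts, no amount of smoothness is enough.

Several questions remain. Apart from Theorem 5, our upper bounds concern samples and not computation, and we have not optimized the powers of $d$, $m$ and $H$. The matching exponential bounds cover $m\le H$. We also assume that optimal actions are interior. At an active constraint, a policy error can cause a first-order loss, and the recursion (1) no longer applies.

## References

Agarwal A, Kakade S, Lee J, Mahajan G (2021) On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*.

Akhavan A, Pontil M, Tsybakov A (2020) Exploiting higher order smoothness in derivative-free optimization and continuous bandits. arXiv:2006.07862.

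Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. *J. Comput. System Sci.*

Bagnell JA, Kakade S, Ng A, Schneider J (2003) Policy search by dynamic programming. *NeurIPS*.

Bhandari J, Russo D (2024) Global optimality guarantees for policy gradient methods. *Operations Research*.

Chen X, Hu Y, Zhao M (2024) Landscape of policy optimization for finite horizon MDPs with general state and action. arXiv preprint.

Du S, Kakade S, Wang R, Yang L (2020) Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Du S, Luo Y, Wang R, Zhang H (2019) Provably efficient Q-learning with function approximation via distribution shift error checking oracle. *NeurIPS*.

Duan Y, Wainwright M (2024) Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. *NeurIPS*.

Fabian V (1967) Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.*

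Fan Y, Han Y, Lv J, Xu X, Zhou Z (2026) Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.

Fazel M, Ge R, Kakade S, Mesbahi M (2018) Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*.

Jia Z, Li G, Rakhlin A, Sekhari A, Srebro N (2023) When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113.

Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning. *ICML*.

Kearns M, Mansour Y, Ng A (1999) Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.

Krishnamurthy A, Li G, Sekhari A (2025) The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.

Li G (2026) The sample complexity of policy learning with μ-resets. arXiv:2608.07772.

Mhammedi Z, Foster D, Rakhlin A (2024) The power of resets in online reinforcement learning. arXiv:2404.15417.

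Mou W, Wen Z, Chen X (2020) On the sample complexity of reinforcement learning with policy space generalization. arXiv:2008.07353.

Polyak B, Tsybakov A (1990) Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*.

Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Wang S, Blanchet J, Glynn P (2026) Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361.

Wang Y, Wang R, Kakade S (2021) An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690.

Weisz G, Amortila P, Szepesvári C (2021) Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.

Weisz G, Szepesvári C, György A (2022) TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*.

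## Appendix A. Proof of the online upper bound in Section 4.2

### A.1 Parameters and algorithm

Let $\ell=\lceil\sqrt{H/m}\rceil$. Stage $h$ belongs to block $k(h)=\lceil h/\ell\rceil$, and $K=k(H)$. Let $N$ be the least positive integer with

$$
2^N>\big(1+2N^2(40H\kappa N)^H/t_1\big)^d. \tag{5}
$$

Then $5H\le N=O(dH\log(2dH\kappa/t_1))$. Set

$$
\Gamma=40H\kappa N,\qquad t_k=t_1\Gamma^{1-k},\qquad \varsigma=\mu t_{K+1}.
$$

Fix a $\Gamma^{-1/2}$-net $\mathcal Z$ of $\mathbb B(1)\subset\mathbb R^m$ with $|\mathcal Z|\le(3\sqrt\Gamma)^m$. Fix a $\sqrt{t_{K+1}}$-net $\mathcal T$ of the unit Frobenius ball with $|\mathcal T|\le(3/\sqrt{t_{K+1}})^{md}$. Every batch contains

$$
n=\big\lceil2|\mathcal Z|^{2\ell}N^2\varsigma^{-2}\log(12H^3N|\mathcal T|^\ell/\delta)\big\rceil
$$

episodes.

For each stage, the algorithm keeps a quadratic loss $\mathcal L_h$ and a matrix $\Sigma_h$. Initially $\mathcal L_h(\Theta)=\|\Theta\|_F^2$ and $\Sigma_h=I$. Let $\hat\Theta_h$ be the unconstrained minimizer of $\mathcal L_h$, and define

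$$
\hat\pi_h=\mathsf P(\hat\Theta_h\phi_h),\qquad w_h=\big(N\phi_h^\top\Sigma_h^{-1}\phi_h\big)^{1/2},\qquad u_h(\nu)=\mathbb E_\nu\,w_h(s_h)^2
$$

for any policy $\nu$. At state $s$, the index $z\in\mathcal Z$ stands for the action $\mathsf P(\hat\pi_h(s)+w_h(s)z)$. The *rounding* of a matrix $\Theta$ selects the index whose action is nearest to $\Theta\phi_h(s)$, with fixed tie-breaking.

**Algorithm 2.**

1. *Check.* Run a batch of $\hat\pi$ and estimate each $u_j(\hat\pi)$ by its sample mean $\hat u_j$. If $\hat u_j<t_{k(j)}$ for all $j$, output $\hat\pi$. Otherwise choose a violating $j$ and set $(\nu,h,t)=(\hat\pi,j,\hat u_j)$.

2. *Probe.* Run a batch that follows $\nu$ before stage $h$, plays uniform indices from $h$ to the last stage $h'$ of its block, and then follows $\hat\pi$. For $\boldsymbol\Theta\in\mathcal T^{h'-h+1}$, let $\nu_{\boldsymbol\Theta}$ be the same policy with the uniform indices replaced by the roundings of $\boldsymbol\Theta$. Estimate $J(\nu_{\boldsymbol\Theta})$ and all $u_j(\nu_{\boldsymbol\Theta})$ by importance weighting. An episode has weight $|\mathcal Z|^{h'-h+1}$ if all its indices agree with those roundings, and weight zero otherwise.

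3. *Move.* Look for $\boldsymbol\Theta$ and $j>h$ such that either $k(j)=k(h)$ and $\hat u_j(\nu_{\boldsymbol\Theta})\ge2t$, or $k(j)>k(h)$ and $\hat u_j(\nu_{\boldsymbol\Theta})\ge t_{k(j)}$. If they exist, replace $(\nu,h,t)$ by $(\nu_{\boldsymbol\Theta},j,\hat u_j(\nu_{\boldsymbol\Theta}))$ and go to step 2.

4. *Update.* Otherwise choose $\tilde{\boldsymbol\Theta}$ with the largest estimated return. Let $y(s)$ be its rounded action at stage $h$. Run a fresh batch of $\nu$, and let $\hat{\mathbb E}$ average over its stage-$h$ states. Add $\frac{2N}t\hat{\mathbb E}\|\Theta\phi_h-y\|^2$ to $\mathcal L_h(\Theta)$, and add $\frac{2N}t\hat{\mathbb E}\phi_h\phi_h^\top$ to $\Sigma_h$. Go to step 1.

We stop the algorithm after $3H^2N$ batches if it has not already ended.

### A.2 Proof of Theorem 2

**Step 1: concentration.** Consider the estimates in steps 1 and 2, together with $\hat{\mathbb E}w_h^2$ and $\hat{\mathbb E}\|y-\pi_h^*\|^2$ in step 4. Given the past, each is an unbiased average of independent terms bounded in absolute value by $|\mathcal Z|^\ell N$. There are at most $2H|\mathcal T|^\ell$ of them per batch. By Hoeffding's inequality, all have error at most $\varsigma$ with probability at least $1-\delta$.

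We work on this event. Every triple $(\nu,h,t)$ then satisfies

$$
t\ge t_{k(h)},\qquad |u_h(\nu)-t|\le\varsigma\le t_{K+1}\le t/\Gamma. \tag{6}
$$

We prove by induction that each update increases $\mathcal L_h(\Theta_h^*)$ by at most one, and that each stage receives fewer than $N$ updates. While this holds,

$$
\|(\Theta_h^*-\hat\Theta_h)\Sigma_h^{1/2}\|_F^2=\mathcal L_h(\Theta_h^*)-\mathcal L_h(\hat\Theta_h)\le N .
$$

Therefore $\|\hat\pi_h(s)-\pi_h^*(s)\|\le w_h(s)$ for all $h$ and $s$.

**Step 2: labels are accurate.** Consider an update at $(\nu,h,t)$. Let $\boldsymbol\Theta^\circ$ consist of net points nearest to $\Theta_h^*,\dots,\Theta_{h'}^*$. At every state, some index gives an action within $w_j/\sqrt\Gamma$ of $\pi_j^*$. So the rounding of $\Theta_j^\circ$ is within $w_j/\sqrt\Gamma+2\sqrt{t_{K+1}}$ of $\pi_j^*$.

No move was available. Together with (6), this gives $u_j(\nu_{\boldsymbol\Theta^\circ})\le3t$ for $h\le j\le h'$, and $u_j(\nu_{\boldsymbol\Theta^\circ})\le2t/\Gamma$ for $j>h'$. By (2), under $\nu_{\boldsymbol\Theta^\circ}$,

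$$
\mathbb EA_j\le L(3t/\Gamma+4t_{K+1})\le7Lt/\Gamma\quad(h\le j\le h'),\qquad \mathbb EA_j\le Lt/\Gamma\quad(j>h').
$$

The policies $\nu_{\tilde{\boldsymbol\Theta}}$ and $\nu_{\boldsymbol\Theta^\circ}$ agree before stage $h$, and $J(\nu_{\tilde{\boldsymbol\Theta}})\ge J(\nu_{\boldsymbol\Theta^\circ})-2\varsigma$. Since every $A_j$ is nonnegative, Lemma 1 and (2) give

$$
\tfrac\mu2\,\mathbb E_\nu\|y-\pi_h^*\|^2\le7HLt/\Gamma+2\varsigma\le9HLt/\Gamma .
$$

Hence $\hat{\mathbb E}\|y-\pi_h^*\|^2\le19H\kappa t/\Gamma\le t/(2N)$. So $\mathcal L_h(\Theta_h^*)$ increases by at most one.

**Step 3: updates are few.** The matrix $X$ added to $\Sigma_h$ satisfies

$$
\operatorname{tr}(\Sigma_h^{-1}X)=\tfrac2t\,\hat{\mathbb E}w_h^2\ge\tfrac2t(t-2\varsigma)\ge1 .
$$

Thus $\det\Sigma_h$ at least doubles. Also $\|X\|\le2N/t_K$. An $N$th update at one stage would give $2^N\le(1+2N^2/t_K)^d$, which contradicts (5). This completes the induction.

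**Step 4: conclusion.** Each move increases $h$, so a pass from step 1 through step 4 uses at most $H+2$ batches. There are at most $HN$ passes. The algorithm therefore ends in step 1 within its budget. At that time $u_j(\hat\pi)\le2t_1$ for all $j$, so $J^*-J(\hat\pi)\le HLt_1\le\varepsilon$.

The number of queries is at most
$$3H^3Nn\le\Gamma^{O(m\ell+K)}(\mu t_1)^{-2}\log(2/\delta).$$
Since $m\le H$, we have $m\ell+K=O(\sqrt{mH})$, which gives the stated bound. ∎

## Appendix B. Proof of the lower bounds in Section 4.3

### B.1 The hard families

Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Let $R\ge2$ be a large absolute constant and $\gamma\le1/8$ a small one. Put $\Phi(v)=\chi(\|v\|^2/R^2)\,v$ for $v\in\mathbb R^m$, so that $\|\Phi\|\le\sqrt2R$.

The hidden parameter is $\theta=(\theta_1,\dots,\theta_\ell)$, with each $\theta_i\in\{\pm m^{-1/2}\}^m$. Define

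$$
g_i(v)=\tfrac12(\|v\|^2+1)-\langle\theta_i,\Phi(v)\rangle .
$$

For $x=(x_1,\dots,x_\ell)\in(\mathbb R^m)^\ell$, define

$$
U_0(x)=\frac1{2\ell}\sum_i(\|x_i\|^2+1),\qquad b(x)=\frac1\ell\sum_i\langle\theta_i,\Phi(x_i)\rangle,\qquad U(x)=U_0(x)-b(x)=\frac1\ell\sum_ig_i(x_i).
$$

Let $\bar b$ be $b$ clipped to $[-\gamma,\gamma]$. For $|D|\le4\gamma$, let $\Psi_D(t)=t-D\chi(8t)$.

Take $(\rho,\sigma)=(1/2,1)$ for family (a) and $(\rho,\sigma)=(1,1/4)$ for family (b). In both cases $4\sigma\rho^2=1$. Write $\rho_k=\rho^{k-1}$ and $c_0=1/12$.

*States and transitions.* The first $K\ell$ stages form $K$ rounds of length $\ell$. Action $a$ at position $i$ of round $k$ sets $x_i=a/\rho_k$. A live state records the current prefix of $x$ and the vector $x^-$ from the previous round. After round $k<K$, the next round begins with probability $\sigma$. Otherwise the process enters an absorbing state $\bot$. It always enters $\bot$ after round $K$.

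*Features.* The scalar feature is $0$ at $\bot$ in stages $h\le K\ell$, and $1$ in all other cases.

*Rewards.* Rewards take the values $\pm1$. At $\bot$ their mean is $-c_0\|a\|^2/(2\ell)$. At live states their mean is zero, except at the last position of round $k$, where it is

$$
-c_0\rho_k^2\big[\Psi_D(U(x))+\mathbf 1\{k<K\}\,\bar b(x)\big]. \tag{7}
$$

Here $D=0$ in round one and $D=4\bar b(x^-)$ afterward. Since $\rho_k^2U_0\le5/2$ and $\rho_k^2|b|\le2$, all means lie in $[-1/2,1/2]$. Call this MDP $\mathcal M_\theta$.

### B.2 Verification of the assumptions

The function $\langle\theta_i,\Phi(v)\rangle$ equals $R\,F(v/R)$, where $F(y)=\chi(\|y\|^2)\langle\theta_i,y\rangle$. The derivatives of $F$ are bounded independently of $m$. Hence its $j$th derivative has norm at most $C_jR^{1-j}$.

Choose $R$ so that $0.9I\preceq\nabla^2g_i\preceq1.1I$ everywhere. On $\mathbb B(R)$ we have $g_i(v)=\frac12\|v-\theta_i\|^2$. It follows that $g_i\ge0$, with equality only at $\theta_i$, and that $\|\nabla g_i\|^2\le3g_i$.

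Choose $\gamma$ small enough that $\Psi_D'\in[0.9,1.1]$. For $j\ge2$, the derivative $\Psi_D^{(j)}$ is bounded by $C_j\gamma$ and vanishes on $[1/4,\infty)$.

**Lemma 5.** *At a live state at position $i$ of round $k$, let $S=\frac1\ell\sum_{j<i}g_j(x_j)$. Then*

$$
Q^*(s,a)=-c_0\rho_k^2\,\Psi_D\big(S+g_i(a/\rho_k)/\ell\big),\qquad V^*(s)=-c_0\rho_k^2\,\Psi_D(S),\qquad \pi^*(s)=\rho_k\theta_i .
$$

*Moreover, $\mathcal M_\theta$ satisfies Assumptions A–D with the constants in Theorem 3.*

*Proof.* At $\bot$ we have $V^*=0$, $\pi^*=0$ and $-\nabla^2Q^*=(c_0/\ell)I$.

At live states we use backward induction. The formula for $Q^*$ implies the other two, because $\Psi_D$ is increasing. For $i<\ell$, the mean reward is zero and the formula for $Q^*$ is the value of the next state. For $i=\ell$ and $k=K$, it is (7). For $i=\ell$ and $k<K$, the identity $\Psi_D(0)=-D$ shows that the expected continuation value is
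$$\sigma c_0\rho_{k+1}^2\cdot4\bar b(x)=c_0\rho_k^2\bar b(x).$$
This cancels the last term of (7).

Assumptions A and D therefore hold with $\Theta_h^*=\rho_k\theta_i$, and with $\Theta_h^*=0$ for $h>K\ell$.

Next let $f(v)=\Psi_D(S+g_i(v)/\ell)$. Then

$$
\nabla^2f=\Psi_D'\,\nabla^2g_i/\ell+\Psi_D''\,\nabla g_i\nabla g_i^\top/\ell^2 .
$$

Wherever a derivative of $\Psi_D$ of order at least two is nonzero, we have $g_i\le\ell/4$ and so $\|\nabla g_i\|^2\le\ell$. For small $\gamma$, the eigenvalues of $\ell\nabla^2f$ thus lie in $[3/4,3/2]$. Since $-\nabla_a^2Q^*=c_0\nabla^2f(a/\rho_k)$, Assumption B holds with $\mu=1/(16\ell)$ and $L=2\mu$.

Finally, expand $\nabla^jf$ by the chain rule for $j\ge2$. The term containing $\Psi_D'$ is $O_j(1/\ell)$. Every other nonzero term has at least two factors of the form $\nabla^pg_i/\ell$, each of which is $O_j(\ell^{-1/2})$. Hence $\|\nabla^jf\|=O_j(1/\ell)$.

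For $\beta>2$, the degree-$q$ Taylor remainder of $f$ at displacement $v$ is then at most a constant times
$$\ell^{-1}\min\{\|v\|^q,\|v\|^{q+1}\}\le\ell^{-1}\|v\|^\beta.$$
For $\beta=2$, the Hessian bound gives a remainder of order $\ell^{-1}\|v\|^2$. Rescaling yields $M\le C_\beta\mu\rho_K^{2-\beta}$, as claimed for both families. ∎

### B.3 Proof of Theorem 3

**Step 1: typical guesses reveal nothing.** Suppose $|b(x)|\le\gamma$. Then $U(x)\ge1/2-\gamma\ge1/4$, so $\Psi_D(U)=U_0-\bar b$ for every $D$. The mean reward (7) becomes

$$
-c_0\rho_k^2\big[U_0(x)-\mathbf 1\{k=K\}\,\bar b(x)\big]. \tag{8}
$$

Let $\mathcal M'_\theta$ use (8) for all $x$. Let $\mathcal M_0$ use $-c_0\rho_k^2U_0(x)$ for all $x$, which does not depend on $\theta$. Write $\mathbb P_\theta$, $\mathbb P'_\theta$ and $\mathbb P_0$ for the corresponding laws of the transcript and output.

**Step 2: success requires an atypical guess.** Under a returned policy $\hat\pi$, the law of the first-round vector $x$ depends only on $\hat\pi$. By Lemmas 1 and 5,

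$$
J^*-J(\hat\pi)\ge c_0\,\mathbb E_{\hat\pi}U(x)\ge c_0\big(\tfrac12-\mathbb E_{\hat\pi}b(x)\big).
$$

Let $\mathcal E_\theta$ be the event that some query completes a round with $|b(x)|>\gamma$, or that $|\mathbb E_{\hat\pi}b(x)|>\gamma$. Outside $\mathcal E_\theta$, the loss is at least $1/32$. So success requires $\mathbb P_\theta(\mathcal E_\theta)\ge2/3$. By Step 1, the laws $\mathbb P_\theta$ and $\mathbb P'_\theta$ agree on the complement of $\mathcal E_\theta$. Hence

$$
\tfrac23\le\mathbb P'_\theta(\mathcal E_\theta)\le\mathbb P_0(\mathcal E_\theta)+\mathrm{TV}(\mathbb P'_\theta,\mathbb P_0). \tag{9}
$$

**Step 3: atypical guesses are rare.** Draw $\theta$ uniformly. Under $\mathbb P_0$ it is independent of the transcript and output. Each of the at most $n+1$ quantities defining $\mathcal E_\theta$ has the form $\frac1\ell\sum_i\langle\theta_i,v_i\rangle$ with $\|v_i\|\le\sqrt2R$. Hoeffding's inequality gives

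$$
\mathbb E_\theta\,\mathbb P_0(\mathcal E_\theta)\le2(n+1)\exp\big(-\gamma^2m\ell/(4R^2)\big).
$$

**Step 4: the last round is uninformative.** The MDPs $\mathcal M'_\theta$ and $\mathcal M_0$ differ only at the end of round $K$. There the mean rewards differ by at most $c_0\gamma\rho_K^2$.

In family (a), each query therefore contributes Kullback–Leibler divergence at most $\rho_K^4$, because all means lie in $[-1/2,1/2]$. Pinsker's inequality gives $\mathrm{TV}\le\sqrt n\,4^{1-K}$.

In family (b), an online episode reaches round $K$ with probability at most $4^{1-K}$, whatever actions are played. Coupling the two runs until this first happens gives $\mathrm{TV}\le n4^{1-K}$.

Average (9) over $\theta$. One of the two terms on its right side must be at least $1/3$, which yields both claimed bounds. ∎

## Appendix C. Proof of Theorem 4

Choose $\Delta$ and $\eta$ from Lemma 3 with $\Lambda=8$. Set

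$$
p=\Delta^2/32,\qquad \varsigma=p^2/(8d),\qquad K_0=\lceil3d/p\rceil+\lceil d\log_2(2d^{3/2}/p)\rceil .
$$

Let $N=nK_0$ and $B=1+HN(n_{\rm ev}+1)$. Take the least $n$ such that

$$
n\ge(8H^3\xi^{-2}+\varsigma^{-2})\log\big(6BH\max_h|\Pi_h|/\delta\big).
$$

The right side grows only logarithmically with $n$, so $n$ is polynomial in the stated parameters. We stop RECAL after $B$ batches if it has not already ended.

For $\pi\in\Pi_j$, let $E_\pi=\{s:\|\pi(s)-\pi_j^*(s)\|>\Delta/4\}$. Strengthen the definition of a good batch in the proof of Theorem 1: also require that, at each later stage $j$, the empirical frequency of every $E_\pi$ is within $\varsigma$ of its probability. By Hoeffding's inequality and a union bound, the first $B$ batches are all good with probability at least $1-\delta$.

On this event, the proof of Theorem 1 shows that $\pi^*$ is retained. It remains to show that at most $K_0$ repairs begin at each stage. Then at most $N$ labels begin there, and the batch count and accuracy follow as before.

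Fix a stage $j$. Let $\nu_k$ and $\hat\nu_k$ be the true and empirical laws of $s_j$ in the batch that triggers its $k$th repair. Two surviving policies are more than $\Delta$ apart in $L^2(\hat\nu_k)$. One of them, $\pi_k$, is therefore more than $\Delta/2$ from $\pi_j^*$. Write $E_k=E_{\pi_k}$. Pointwise distances are at most $2$, so

$$
\Delta^2/4<\Delta^2/16+4\hat\nu_k(E_k).
$$

For $i<k$, both $\pi_k$ and $\pi_j^*$ survived the $i$th repair, so $\hat\nu_i(E_k)=0$. It follows that

$$
\nu_k(E_k)\ge p,\qquad \nu_i(E_k)\le\varsigma\quad(i<k). \tag{10}
$$

If $j=1$, every $\nu_k$ is the initial distribution, and (10) allows only one repair. If $j>1$, every $\nu_k$ is a mixture of the measures $P_{j-1}(\cdot\mid s,a)$, and we use Assumption E.

In the low-rank case, the matrix $(\nu_i(E_k))_{i,k}$ has rank at most $d$. Since $\varsigma\le p/(2d)$, Lemma 4 bounds the number of repairs by $K_0$.

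In the coverable case, suppose that $K=\lceil3d/p\rceil\le4d/p$ repairs begin. The sets $E_k'=E_k\setminus\bigcup_{k<k'\le K}E_{k'}$ are disjoint. By (10), $\nu_k(E_k')\ge p-K\varsigma\ge p/2$. Therefore

$$
\tfrac32d\le\sum_{k\le K}\nu_k(E_k')\le d\sum_{k\le K}\lambda_{j-1}(E_k')\le d,
$$

which is a contradiction. This proves Theorem 4. ∎
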